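# Probabilistic Constraints Outperform Cumulative Constraints by a Factor of π²/6 in Safe Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen, Subramanian and Paternain observed in navigation experiments that constraining the probability of a safe trajectory gives a better optimality-safety trade-off than constraining the expected time spent in the unsafe set. In this paper, we ask how much better it is. We answer the question for continuous-time navigation with additive noise, quadratic control effort, and regular initial and terminal data. If failure is allowed with a small probability δ, the best memoryless policy earns (π²/4)δ + o(δ) more than the best perfectly safe policy. The cumulative formulation, with its threshold optimally tuned, earns (3/2)δ + o(δ) more. The ratio π²/6 does not depend on the dimension, the obstacles, the drift, the reward or the horizon. We also show that the correct cumulative threshold is of order δ³, and we give an explicit penalty on near misses that recovers the constant π²/4. Finally, we show that memory raises the gain to δ log(1/δ), and that the memoryless problem can have a duality gap of order δ.

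## I. Introduction

Reinforcement learning agents that act on physical systems must weigh reward against the risk of leaving a safe set. The usual model is a constrained Markov decision process [1], in which an expected cumulative cost, such as the time spent in unsafe states, is kept below a threshold. A more direct requirement is to bound the probability that the trajectory is ever unsafe. In discrete time, Boole's inequality shows that a tight enough cumulative constraint implies the probabilistic one [2], [3].

Chen, Subramanian and Paternain [4] compare the two formulations for policies that see only the current state. Their Theorem 1 uses the threshold given by Boole's inequality, and places the advantage of the probabilistic formulation between zero and a multiple of an optimal Lagrange multiplier. Their navigation experiments make a finer comparison. They vary the penalty weights of both formulations and plot the return against the safety actually achieved, and the probabilistic curve lies above the cumulative one. We determine the distance between these curves, to first order in the failure probability, for a continuous-time version of the navigation task.

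Existing exact methods change the problem in one of two ways. Some let the policy remember whether it has failed, which restores dynamic programming [5]. Others stop the episode at a failure or discard the cost of failed trajectories [6], [7]. For stopped diffusions, state feedback loses nothing [8]. The case of zero risk is solved by a logarithmic transformation [9], [10]. None of these results covers a memoryless policy whose episode continues after a violation, which is the setting of [4]. We know of no earlier sharp expansion of the optimal value in that setting.

Section II describes the model, and Section III states the main result (Theorem 1) and its consequences. Section IV bounds the return of every memoryless policy (Theorem 2). It uses two classical tools, the Fisher-information form of the control effort [11] and the IMS localization formula [12]. The new step is to localize along the conditional probability that the agent has been safe so far. Section V computes the trade-off of a family of cumulative penalties (Theorem 3), by a boundary-layer expansion of the kind used for large coupling limits [13], [14].

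## II. Problem Formulation

The state space $\mathcal S$ is a flat torus of any dimension and size, so it can contain any bounded map. The safe set $\Omega$ is a connected open set with smooth boundary. The set $U=\mathcal S\setminus\overline\Omega$ is nonempty and has the same boundary. We fix a smooth function $d$ with $|\nabla d|\le1$ that is positive in $\Omega$, negative in $U$, and equal to the signed distance near $\partial\Omega$. The state evolves on $[0,T]$ as

$$dS_t=\big(b(t,S_t)+u_t\big)\,dt+dB_t,\qquad S_0\sim\rho_0,\tag{1}$$

where $b$ is smooth and $B$ is a Brownian motion.

A *policy* is a progressively measurable function $u$ of the state history, together with a weak solution of (1), such that $\mathbb E\int_0^T|u_t|^2dt<\infty$. It is *memoryless* if $u_t=u(t,S_t)$ for a Borel function $u$. Given a smooth reward $r$ and a terminal reward $\log g$, its return and failure probability are

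$$V(u)=\mathbb E\Big[\int_0^T\!\big(r(t,S_t)-\tfrac12|u_t|^2\big)dt+\log g(S_T)\Big],\qquad R(u)=\mathbb P\big(S_t\notin\Omega\text{ for some }t\big).$$

For $b=0$, the Euler scheme of (1) is the integrator driven by a Gaussian policy that is used in [4]. We have added a cost of effort, and we let policies depend on time. With noise $\nu\,dB_t$ and effort $\frac\alpha2|u|^2$, a change of units multiplies all the gains below by $\alpha\nu^2$.

The probabilistic-constrained problem is

$$P^\star(\delta)=\sup\{V(u):\ u\text{ memoryless},\ R(u)\le\delta\}.\tag{2}$$

The cumulative-constrained problem with threshold $\xi>0$ is

$$\max_u V(u)\quad\text{s.t.}\quad A(u):=\mathbb E\int_0^T\mathbb 1(S_t\notin\Omega)\,dt\le\xi.\tag{3}$$

To describe the two ends of the episode, define the adjoint operators

$$\mathcal L=\partial_t+\tfrac12\Delta+b\cdot\nabla+r,\qquad \hat{\mathcal L}=-\partial_t+\tfrac12\Delta-b\cdot\nabla+r-\nabla\!\cdot b.$$

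The subscripts $0,t,T$ on a function denote time. Integrals without a stated domain are over $\mathcal S$.

**Assumption 1.** *There are smooth, strictly positive functions $a,\hat a$ on $[0,T]\times\overline\Omega$ such that $\phi=ad$ and $\hat\phi=\hat ad$ satisfy $\mathcal L\phi=0$ and $\hat{\mathcal L}\hat\phi=0$ in $\Omega$. With $\phi$ and $\hat\phi$ extended by zero outside $\Omega$, the data are $g=\phi_T$ and $\rho_0=\phi_0\hat\phi_0$.*

The assumption holds whenever the episode is preceded and followed by an arbitrarily short period of optimal, perfectly safe operation. To see this, take a mission on $[-\tau,T+\tau]$ with any initial distribution on $\Omega$ and any bounded terminal reward. Use the best perfectly safe policy during the first and last $\tau$ units of time. Let $\rho_0$ be the density at time $0$ and let $\log g$ be the value of the last period. Assumption 1 then follows from parabolic regularity and Hopf's lemma. Since $g=0$ outside $\Omega$, an agent that fails must return to $\Omega$ by time $T$.

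We extend $a$ and $\hat a$ to smooth positive functions on $[0,T]\times\mathcal S$. Green's formula gives $\int\phi_t\hat\phi_t=1$ for all $t$.

We next recall the classical solution of penalized problems. Let $\mathbb P^0$ be the law of (1) with $u=0$.

**Proposition 1** ([9], [15]). *The path laws of policies are exactly the laws with initial density $\rho_0$ and finite relative entropy with respect to $\mathbb P^0$. This entropy equals $\frac12\mathbb E\int_0^T|u_t|^2dt$. Let $G\ge0$ be a bounded function of the path, and put*

$$Y=G\,g(S_T)\,e^{\int_0^Tr\,dt},\qquad Z(s)=\mathbb E^0[Y\mid S_0=s].$$

*If $\int\rho_0|\log Z|<\infty$, then the maximum of $V(u)+\mathbb E\log G$ over all policies is $\int\rho_0\log Z$. It is attained only by the law with density $Y/Z(S_0)$ with respect to $\mathbb P^0$.*

When $G$ is the indicator of a safe path, the maximizer is the memoryless policy $\nabla\log\phi$. Its return is

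$$V_0:=\int\rho_0\log\phi_0=P^\star(0).$$

Now let $G=\exp(-\int_0^Tc(S_t)dt)$ for a bounded cost $c\ge0$. Let $\phi^c$ solve $(\mathcal L-c)\phi^c=0$ on $\mathcal S$ with $\phi^c_T=g$. Let $\phi^{c,\Omega}$ solve the same problem in $\Omega$ with zero boundary values. The maximizer is the memoryless policy $u^c=\nabla\log\phi^c$, and the Feynman–Kac formula gives

$$V(u^c)-\mathbb E\int_0^Tc(S_t)\,dt=\int\rho_0\log\phi^c_0,\qquad R(u^c)=\int\rho_0\,\frac{\phi^c_0-\phi^{c,\Omega}_0}{\phi^c_0}.\tag{4}$$

Write $u_\mu$ for $u^c$ with $c(s)=\mu\mathbb 1(s\notin\Omega)$. It is the unique solution of (3) for $\xi=A(u_\mu)$. This threshold is continuous in $\mu$ and tends to zero as $\mu\to\infty$, by Theorem 3 below. The policies $u_\mu$ are therefore all the solutions of (3). The best return that tuning the cumulative formulation can give at risk $\delta$ is

$$P^\star_{\rm c}(\delta)=\sup\{V(u_\mu):\ \mu\ge0,\ R(u_\mu)\le\delta\}.$$

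The graphs of $P^\star$ and $P^\star_{\rm c}$ are the two trade-off curves, which the next section compares.

## III. Properties of the Optimality-Safety Trade-off

The task enters the expansions below through a single positive number,

$$\Gamma=\frac12\int_0^T\!\!\int_{\partial\Omega}a\,\hat a .$$

It determines how the cumulative formulation should be tuned, but it does not affect the slopes of the two curves.

**Theorem 1.** *Let Assumption 1 hold. As $\delta\to0$,*

$$P^\star(\delta)=V_0+\frac{\pi^2}{4}\,\delta+o(\delta),\qquad P^\star_{\rm c}(\delta)=V_0+\frac32\,\delta+o(\delta),$$

*and hence*

$$\lim_{\delta\to0}\frac{P^\star(\delta)-V_0}{P^\star_{\rm c}(\delta)-V_0}=\frac{\pi^2}{6}.$$

*The threshold and multiplier at which the solution of (3) has failure probability $\delta$ satisfy $\xi\sim\delta^3/\Gamma^2$ and $\mu\sim\Gamma^2/(2\delta^2)$.*

*Proof.* Theorem 2 in Section IV gives $P^\star(\delta)\le V_0+\frac{\pi^2}4\delta+O(\delta^2)$. Theorem 3 and Corollary 2(iii) in Section V give families of memoryless policies with a parameter $\eta\to0$. In each family, $R$ is asymptotic to a positive multiple of $\eta$, and $(V-V_0)/R$ has a limit. The limit can be made arbitrarily close to $\pi^2/4$, which proves the first expansion.

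For the second, put $\eta=(2\mu)^{-1/2}$. Theorem 3 and Corollary 2(i) give

$$R(u_\mu)\sim\Gamma\eta,\qquad V(u_\mu)-V_0\sim\tfrac32\Gamma\eta,\qquad \mu A(u_\mu)\sim\tfrac12\Gamma\eta .\tag{5}$$

Here $\phi^{c,\Omega}=\phi$, so (4) shows that $R(u_\mu)$ is positive, continuous and nonincreasing in $\mu$. As $\delta\to0$, the condition $R(u_\mu)\le\delta$ therefore forces $\mu\to\infty$, and it holds with equality for some $\mu$. The remaining claims follow from (5). ∎

Thus, at high safety levels, the cumulative formulation must fail about 64% more often to earn the same return.

The finiteness of the slope $\pi^2/4$ is due to the absence of memory. Let $P^\star_{\rm mem}(\delta)$ be the value of (2) over all policies.

**Proposition 2.** *Under Assumption 1, $P^\star_{\rm mem}(\delta)=V_0+\delta\log(1/\delta)+O(\delta)$.*

*Proof.* Let $\phi^{\rm free}$ be $\phi^c$ for $c=0$. The function $\zeta=\phi^{\rm free}_0-\phi_0$ is bounded and positive. Apply Proposition 1 with $G=1$ on safe paths and $G=q\in(0,1)$ on the others. The maximizer has

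$$R_q=\int\rho_0\frac{q\zeta}{\phi_0+q\zeta},\qquad V_q=V_0+\int\rho_0\log\Big(1+\frac{q\zeta}{\phi_0}\Big)+R_q\log\frac1q .$$

It maximizes $V-R\log(1/q)$, so $V_q=P^\star_{\rm mem}(R_q)$. The integral in $V_q$ lies between $0$ and $q\int\hat\phi_0\zeta$. Finally, $R_q$ is continuous in $q$, and $R_q/q\to\int\hat\phi_0\zeta>0$ by monotone convergence. ∎

Theorem 1 also bears on primal-dual methods. Define the dual optimum

$$D^\star(\delta)=\inf_{\lambda\ge0}\ \sup_{u\text{ memoryless}}\ V(u)+\lambda\big(\delta-R(u)\big).$$

Corollary 1 of [4] bounds the discrete-time duality gap from above. Here we can bound the gap from below.

**Corollary 1.** *Let Assumption 1 hold, and let $p$ be the probability that the unconstrained optimal policy is safe. Then*

$$\liminf_{\delta\to0}\frac{D^\star(\delta)-P^\star(\delta)}{\delta}\ \ge\ \frac{\log(1/p)}{1-p}-\frac{\pi^2}4 .$$

*The right-hand side is positive when $p\le1/9$.*

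*Proof.* By (4), $p=\int\rho_0\,\phi_0/\phi_0^{\rm free}$. By Jensen's inequality, the unconstrained optimal return is at least $V_0+\log(1/p)$. For $\delta\le1-p$, average the Lagrangian over the unconstrained and the perfectly safe optimal policies, giving weight $\delta/(1-p)$ to the first. The terms in $\lambda$ cancel, so $D^\star(\delta)\ge V_0+\delta\log(1/p)/(1-p)$. Theorem 1 gives the inequality. The function $\log(1/p)/(1-p)$ is decreasing, and $\frac98\log9>2.47>\pi^2/4$. ∎

## IV. An Upper Bound for Memoryless Policies

The bound in this section must cover every memoryless policy, including those that send a few trajectories through an obstacle to collect a large reward. We first associate a quadratic form with a smooth function $\sigma$ on $[0,T]\times\mathcal S$:

$$\mathcal E_t(k)=\int\Big(\tfrac12|\nabla k|^2+Q_tk^2\Big),\qquad Q=-r+\tfrac12\nabla\!\cdot b-\partial_t\sigma-b\cdot\nabla\sigma-\tfrac12|\nabla\sigma|^2.\tag{6}$$

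We take $\sigma=\frac12\log(\phi/\hat\phi)$ in $\Omega$, and extend it to $U$ as in Lemma 1 of Appendix A.

**Theorem 2.** *Let Assumption 1 hold. There is $\delta_0>0$, depending on the task, such that every memoryless policy with $R(u)=\delta<\delta_0$ satisfies*

$$V(u)\le V_0+\frac{\pi^2}{4}\,\frac{\delta}{(1-\delta/\delta_0)^2}.$$

*Proof.* Take $\delta_0$ from Lemma 2 in Appendix A. We first consider a smooth feedback $u$ started from an arbitrary smooth positive density, with failure probability $\delta\in(0,\delta_0)$. We return to the given data at the end.

The state density $\rho_t$ is smooth and positive. With $\beta=b+u$, it solves

$$\partial_t\rho=\tfrac12\Delta\rho-\nabla\cdot(\beta\rho).\tag{7}$$

Put $h=\sqrt\rho$, $v=\nabla\sigma+\nabla\log h$ and $\Psi_t=\int\rho_t(\sigma_t+\log h_t)$. Integration by parts gives

$$\dot\Psi_t=\int\rho\,\big[\partial_t\sigma+(b+u-\nabla\log h)\cdot v\big].$$

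We substitute the three relations

$$u\cdot v\le\tfrac12|u|^2+\tfrac12|v|^2,\qquad \tfrac12|v|^2-v\cdot\nabla\log h=\tfrac12|\nabla\sigma|^2-\tfrac12|\nabla\log h|^2,$$

$$\int\rho\,b\cdot\nabla\log h=-\tfrac12\int\rho\,\nabla\!\cdot b,$$

and obtain

$$\int\rho_t\big(r-\tfrac12|u|^2\big)\le-\dot\Psi_t-\mathcal E_t(h_t).\tag{8}$$

We next bring in the failure probability. Let $\rho^{\rm s}_t$ be the density of $S_t$ on the event that the path has stayed in $\Omega$ up to time $t$. The ratio $f=\rho^{\rm s}/\rho\in[0,1]$ is the conditional probability of having been safe so far, given the current state.

Because the policy is memoryless, $\rho^{\rm s}$ solves the same equation (7) in $\Omega$, with zero boundary values. This is where the absence of memory is used. For $t>0$, the function $f$ is smooth on $\overline\Omega$ and zero outside $\Omega$. Hence

$$\frac d{dt}\int\rho f^2=\int_\Omega\big(2f\,\partial_t\rho^{\rm s}-f^2\partial_t\rho\big)=-\int_\Omega\nabla f\cdot(\nabla\rho^{\rm s}-f\nabla\rho)=-\int\rho|\nabla f|^2,$$

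where the terms containing $\beta$ have cancelled. We have $\int\rho_tf_t^2\le1$, and $\int\rho_Tf_T^2\ge(\int\rho_Tf_T)^2=(1-\delta)^2$. It follows that

$$\int_0^T\!\!\int\rho|\nabla f|^2\le2\delta.\tag{9}$$

We now split $h$ according to the value of $f$. Put

$$m=1-\delta/\delta_0,\qquad\theta=\frac\pi2\min\{f/m,1\},\qquad h^{(1)}=h\sin\theta,\qquad h^{(2)}=h\cos\theta .$$

Then $h^{(1)}\in H^1_0(\Omega)$, and $h^{(2)}$ is nonzero only where $f<m$. Since $\int\rho_t(1-f_t)\le\delta$, Markov's inequality shows that this set has $\rho_t$-mass at most $\delta/(1-m)=\delta_0$. Lemma 2 therefore gives

$$0\le\mathcal E_t(h^{(1)})+\mathcal E_t(h^{(2)})=\mathcal E_t(h)+\frac12\int\rho|\nabla\theta|^2\le\mathcal E_t(h)+\frac{\pi^2}{8m^2}\int\rho|\nabla f|^2 .$$

The equality is the IMS formula, obtained by expanding the two gradients. Combining this with (8) and (9) yields

$$\int_0^T\!\!\int\rho\big(r-\tfrac12|u|^2\big)\le\Psi_0-\Psi_T+\frac{\pi^2}{4}\,\frac{\delta}{(1-\delta/\delta_0)^2}.\tag{10}$$

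Now let $u$ be any memoryless policy started from the density in Assumption 1, with $R(u)=\delta<\delta_0$. Apply (10) to the smooth approximations of Lemma 3 in Appendix A. Their failure probabilities and their integrals of $r$ and $\sigma$ converge. Their effort and initial entropy are asymptotically no larger than those of $u$. Their terminal entropy $\int\rho_T\log\rho_T$ is asymptotically no smaller, by lower semicontinuity. Hence (10) holds for $u$.

We may assume that $V(u)>-\infty$, so that $\rho_T$ is concentrated on $\Omega$. By the definition of $\sigma$ in $\Omega$,

$$\Psi_0=\int\rho_0\log\phi_0=V_0,\qquad \Psi_T-\int\rho_T\log g=\frac12\int\rho_T\log\frac{\rho_T}{\phi_T\hat\phi_T}\ge0 .$$

Adding $\int\rho_T\log g$ to both sides of (10) proves the theorem. ∎

## V. Safe Policies from Cumulative Penalties

We now construct policies that approach this bound, and analyze the policies $u_\mu$ at the same time. Both arise from costs that vary in a thin layer around $\partial\Omega$.

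A *profile* is a bounded measurable function $w\ge0$ on $\mathbb R$ that equals a positive constant near $-\infty$ and vanishes near $+\infty$. For a layer width $\eta>0$, it defines the cost

$$c_\eta(s)=\frac1{2\eta^2}\,w\big(d(s)/\eta\big).$$

Let $H$ be the solution of

$$H''=wH,\qquad H(-\infty)=0,\qquad H'(+\infty)=1 .$$

This function is positive and decays exponentially at $-\infty$. For large $x$ it equals $x+\ell$, for some constant $\ell$. Define

$$I=\int_0^\infty H^{-2}dx,\qquad J=\int_{-\infty}^\infty wH^2dx,\qquad\kappa(w)=(\ell+J)\,I .$$

The next theorem shows that $\kappa(w)$ is the return gained per unit of risk.

**Theorem 3.** *Let Assumption 1 hold and fix a profile $w$. As $\eta\to0$, the memoryless policy $u^{c_\eta}$ satisfies*

$$R=\frac{\Gamma\eta}{I}+O(\eta^2),\qquad \mathbb E\int_0^Tc_\eta(S_t)dt=\Gamma J\eta+o(\eta),\qquad V=V_0+\Gamma(\ell+J)\eta+o(\eta).$$

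*In particular, $(V-V_0)/R\to\kappa(w)$.*

*Proof.* Write $\phi^\eta=\phi^{c_\eta}$ and $\phi^{\eta,\Omega}=\phi^{c_\eta,\Omega}$. We use the three parts of Lemma 4 in Appendix B. By parts (a) and (c), we have in $\Omega$

$$\frac{\rho_0}{\phi^\eta_0}-\hat\phi_0=\frac{\hat\phi_0}{\phi_0^\eta}\,(\phi_0-\phi^\eta_0)=O(\eta).$$

Then (4) and parts (a) and (b) give

$$R=\int\hat\phi_0\big(\phi_0^\eta-\phi_0^{\eta,\Omega}\big)+O(\eta^2)=\Gamma\eta/I+O(\eta^2).$$

For $\gamma>0$, let $H_\gamma$ and $\ell_\gamma$ belong to the profile $\gamma w$. Put $y=\phi_0^{\gamma c_\eta}/\phi_0$ in $\Omega$ and $F_\eta(\gamma)=\int\rho_0\log y$. By part (c), $y$ is bounded away from zero, so $\log y=y-1+O((y-1)^2)$. By part (a),

$$\rho_0(y-1)^2=(\hat a_0/a_0)\big(\phi_0^{\gamma c_\eta}-\phi_0\big)^2=O(\eta^2).$$

For each fixed $\gamma$, part (b) therefore gives

$$F_\eta(\gamma)=\Gamma\ell_\gamma\,\eta+O(\eta^2).\tag{11}$$

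Integrating $(H_\gamma'H-H_\gamma H')'=(\gamma-1)wHH_\gamma$ over $\mathbb R$ gives $\ell-\ell_\gamma=(\gamma-1)\int_{\mathbb R}wHH_\gamma$. Thus $\ell_\gamma$ has derivative $-J$ at $\gamma=1$.

Let $N_\eta$ be the expected cumulative cost of $u^{c_\eta}$. By (4), $V-V_0=F_\eta(1)+N_\eta$. Using the same policy in the problem with cost $\gamma c_\eta$ shows that

$$F_\eta(\gamma)\ge F_\eta(1)-(\gamma-1)N_\eta .$$

Divide by $\eta$ and apply (11). Then let $\gamma$ tend to $1$ from each side. This gives $N_\eta/\eta\to\Gamma J$, and the expansion of $V$ follows. ∎

It remains to evaluate $\kappa$ for particular profiles.

**Corollary 2.**

*(i) The indicator $w=\mathbb 1(x\le0)$ has $\ell=I=1$, $J=1/2$ and $\kappa(w)=3/2$.*

*(ii) Every profile that vanishes for $x>0$ has $\kappa(w)<2$.*

*(iii) The profiles*

$$w_L(x)=\begin{cases}L^{-2},&x\le0,\\(1+x^2)^{-2},&0<x<L,\\0,&x\ge L\end{cases}$$

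*satisfy $\kappa(w_L)\to\pi^2/4$ as $L\to\infty$.*

*Proof.* In (i), $H=e^x$ for $x\le0$ and $H=1+x$ for $x\ge0$.

In (ii), $H=x+\ell$ for $x\ge0$, so $I=1/\ell$. Moreover, $J=\int_{-\infty}^0HH''=\ell-\int_{-\infty}^0(H')^2<\ell$.

In (iii), differentiation shows that $H=C_Le^{x/L}$ for $x\le0$, and that

$$H(x)=C_L\sqrt{1+x^2}\,\Big(1+\frac{\arctan x}{L}\Big)\quad\text{on }[0,L],\qquad C_L=\frac{\sqrt{1+L^2}}{L+\arctan L+1/L}.$$

The constant $C_L$ makes $H'(L)=1$, and it tends to $1$. It follows that

$$\ell=H(L)-L=\frac{C_L\arctan L}{L\sqrt{1+L^2}}\to0 .$$

The contribution of $[0,L]$ to each of $I$ and $J$ tends to $\int_0^\infty(1+x^2)^{-1}dx=\pi/2$. The remaining contributions are $1/H(L)$ and $C_L^2/(2L)$, which tend to zero. ∎

A profile must therefore charge for near misses in order to approach the optimal trade-off. The profiles $w_L$ charge far more just outside an obstacle than inside it. This reflects the probabilistic constraint, under which a trajectory that has touched an obstacle has nothing more to lose.

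## VI. Conclusions

We have determined the first-order advantage of probabilistic over cumulative safety constraints for memoryless navigation in continuous time. A unit of risk buys $\pi^2/4$ units of return under the first and $3/2$ under the second. An explicit penalty on near misses closes the difference.

The results are asymptotic in $\delta$, and the range in which they are accurate depends on the task. They also rely on Assumption 1. We have not determined the constants for other initial and terminal data, or for a fixed sampling period.

## Appendix

### A. Technical Lemmas for the Proof of Theorem 2

Functions in $H^1_0(\Omega)$ and $H^1_0(U)$ are extended by zero. Put $\psi=(\phi\hat\phi)^{1/2}$.

**Lemma 1.** *The function $\frac12\log(\phi/\hat\phi)$ has a smooth extension $\sigma$ to $[0,T]\times\mathcal S$ for which the form (6) has the following properties at every $t$.*

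*(a) $\mathcal E_t\ge0$ on $H_0^1(\Omega)$, with equality only at multiples of $\psi_t$.*

*(b) $\mathcal E_t(k)>0$ for every nonzero $k\in H^1_0(U)$.*

*Proof.* In $\Omega$ we have $\phi=\psi e^\sigma$ and $\hat\phi=\psi e^{-\sigma}$. Substitution gives

$$0=\frac{\mathcal L\phi}{2\phi}+\frac{\hat{\mathcal L}\hat\phi}{2\hat\phi}=\frac{\Delta\psi}{2\psi}-Q .$$

Thus $\psi_t=(a_t\hat a_t)^{1/2}d$ is a positive Dirichlet eigenfunction of $-\frac12\Delta+Q_t$ with eigenvalue zero. Since $\Omega$ is connected, zero is the lowest eigenvalue and it is simple. This proves (a) for any extension.

For (b), let $\chi_0$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[0,\infty)$, with $0\le\chi_0'\le1$. For $\varepsilon>0$, put $\chi=\chi_0(\varepsilon\log(|d|/\varepsilon))$ in $U$ and $\chi=0$ elsewhere. Then $\chi$ is smooth, and in $U$ both $1-\chi$ and $|\nabla\chi|^2$ are at most $\varepsilon^2/d^2$. Set

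$$\sigma=\tfrac12\log(a/\hat a)-Kt\chi .$$

We have $-b\cdot\nabla\sigma-\frac12|\nabla\sigma|^2\ge-\frac12|b|^2-|\nabla\sigma|^2$. Hence

$$Q\ge-C+K\chi-2K^2T^2|\nabla\chi|^2$$

for a constant $C\ge0$ that does not depend on $K$ or $\varepsilon$. The choice $K=C+1$ gives

$$Q\ge1-(K+2K^2T^2)\,\varepsilon^2/d^2\qquad\text{in }U.$$

Hardy's inequality for a smooth boundary [16] states that $\int_Uk^2/d^2\le C_U\|k\|_{H^1}^2$ for all $k\in H_0^1(U)$. For small $\varepsilon$, it gives $\mathcal E_t(k)\ge\frac14\|k\|^2_{H^1}$. ∎

**Lemma 2.** *There is $\delta_0>0$ with the following property. If $k\in H^1_0(\Omega)$ and $l\in H^1(\mathcal S)$ satisfy*

$$\int(k^2+l^2)=1,\qquad\int_{\{l\ne0\}}(k^2+l^2)\le\delta_0,$$

*then $\mathcal E_t(k)+\mathcal E_t(l)\ge0$ for every $t\in[0,T]$.*

*Proof.* Suppose that $(t_j,k_j,l_j)$ is a counterexample for $\delta_0=1/j$. We may assume that $t_j\to t$. Norms and inner products below are those of $L^2$. By Lemma 1(a),

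$$0\le\mathcal E_{t_j}(k_j)<-\mathcal E_{t_j}(l_j)\le\sup|Q|/j .$$

In particular $l_j\neq0$, and $e_j=l_j/\|l_j\|$ satisfies $\mathcal E_{t_j}(e_j)<0$. Both $k_j$ and $e_j$ are therefore bounded in $H^1$. Along a subsequence, they converge weakly in $H^1$ and strongly in $L^2$ to functions $k\in H^1_0(\Omega)$ and $e\in H^1(\mathcal S)$, each of norm one. Lower semicontinuity gives $\mathcal E_t(k)\le0$ and $\mathcal E_t(e)\le0$.

By Lemma 1(a), $k=\pm\psi_t$. By the Cauchy–Schwarz inequality on $\{l_j\ne0\}$, we have $\int|k_je_j|\le j^{-1/2}$. Hence $\psi_te=0$, so $e$ vanishes in $\Omega$. Since the boundary is smooth, $e\in H_0^1(U)$. This contradicts Lemma 1(b). ∎

The last lemma uses a standard mollification of the Fokker–Planck equation, as in [17].

**Lemma 3.** *Let $u$ be a memoryless policy with state densities $\rho_t$. There are smooth feedbacks $u^\varepsilon$, started from smooth positive densities and having state densities $\rho^\varepsilon_t$, whose path laws converge in total variation to that of $u$ as $\varepsilon\to0$. Moreover,*

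$$\limsup\int_0^T\!\!\int\rho^\varepsilon|u^\varepsilon|^2\le\int_0^T\!\!\int\rho|u|^2,\qquad\limsup\int\rho_0^\varepsilon\log\rho^\varepsilon_0\le\int\rho_0\log\rho_0 .$$

*Proof.* Put $\beta=b+u$, and continue the process after time $T$ with $\beta=0$. Let $\Theta$ have a smooth density with compact support in $(0,\varepsilon)$. Let $\Xi$ be a centered Gaussian vector with covariance $\varepsilon$ times the identity. Take $\Theta$, $\Xi$ and the process to be independent. Let $\rho_t^\varepsilon$ be the density of $S_{t+\Theta}+\Xi$, and define

$$\beta^\varepsilon(t,s)=\mathbb E\big[\beta(t+\Theta,S_{t+\Theta})\mid S_{t+\Theta}+\Xi=s\big],\qquad u^\varepsilon=\beta^\varepsilon-b .$$

Both $\rho^\varepsilon>0$ and $\beta^\varepsilon\rho^\varepsilon$ are convolutions with a smooth kernel. By linearity, they satisfy (7). Hence $\rho^\varepsilon$ is the state density of $u^\varepsilon$ started from $\rho_0^\varepsilon$.

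For every continuous vector field $\zeta$, Jensen's inequality and uniform continuity give

$$\limsup\int_0^T\!\!\int\rho^\varepsilon|\beta^\varepsilon-\zeta|^2\le\int_0^T\!\!\int\rho|\beta-\zeta|^2.\tag{12}$$

The choice $\zeta=b$ proves the bound on the effort.

On $[0,t]$, the relative entropy of the process with respect to Brownian motion started from $\rho_0$ is $\omega(t)=\frac12\mathbb E\int_0^t|\beta|^2$. This tends to zero with $t$. Pinsker's inequality then gives $\rho_t\to\rho_0$ in $L^1$, and hence $\rho_0^\varepsilon\to\rho_0$ in $L^1$. Comparing instead with Brownian motion started uniformly, the data-processing inequality gives

$$\int\rho_t\log\rho_t\le\int\rho_0\log\rho_0+\omega(t).$$

Convexity now proves the bound on the initial entropy.

Finally, fix $\gamma>0$ and choose a smooth $\zeta$ for which the right-hand side of (12) is at most $\gamma^2$. By the entropy formula of Proposition 1 and Pinsker's inequality, the law of $u$ is within $\gamma/2$ in total variation of the diffusion with drift $\zeta$ started from $\rho_0$. Likewise, the law of $u^\varepsilon$ is within $\gamma/2+o(1)$ of the same diffusion started from $\rho^\varepsilon_0$. These two reference laws are at distance $o(1)$. Since $\gamma$ is arbitrary, the path laws converge. ∎

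### B. Technical Lemma for the Proof of Theorem 3

**Lemma 4.** *Fix a profile $w$. The following hold as $\eta\to0$.*

*(a) $\phi^\eta-\phi$ and $\phi^{\eta,\Omega}-\phi$ are uniformly $O(\eta)$.*

*(b) $\int\hat\phi_0\phi^\eta_0=1+\Gamma\ell\eta+O(\eta^2)$ and $\int\hat\phi_0\phi^{\eta,\Omega}_0=1+\Gamma(\ell-1/I)\eta+O(\eta^2)$.*

*(c) $\phi_0^\eta/\phi_0$ is bounded below in $\Omega$ by a positive constant independent of $\eta$.*

*Proof.* Write $\simeq$ for equality up to a remainder that is $O(\eta)$ in $L^\infty(\mathcal S)$ and $O(\eta^2)$ in $L^1(\mathcal S)$, uniformly in time. Put $x=d/\eta$ and $z=\eta\,aH(x)$. This function is $C^1$ with bounded second derivatives, and

$$(\mathcal L-c_\eta)z=\eta H\,\mathcal La+H'M+\frac a{2\eta}H''\big(|\nabla d|^2-1\big),\qquad M=\nabla a\cdot\nabla d+a\big(\tfrac12\Delta d+b\cdot\nabla d\big).$$

In $\Omega$, the last term vanishes for small $\eta$, and $\mathcal L(ad)=0$ gives $M=-d\,\mathcal La$. The expression there is $\eta(H-xH')\mathcal La$, and $H-xH'=\ell$ for large $x$.

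In $U$, we have $M=O(|d|)$ and $|\nabla d|^2-1=O(d^2)$. The expression there is $O(\eta(H+|x|H'+x^2H''))$, which decays exponentially in $|x|$. Consequently

$$z\simeq\phi+\eta\ell\,a\,\mathbb 1_\Omega,\qquad(\mathcal L-c_\eta)z\simeq\eta\ell\,(\mathcal La)\,\mathbb 1_\Omega .\tag{13}$$

The same computation gives (13) for $\hat z=\eta\,\hat aH(x)$, with $\hat\phi,\hat a,\hat{\mathcal L}$ in place of $\phi,a,\mathcal L$.

The difference $\phi^\eta-z$ has terminal value and source term of order $\eta$. Since $c_\eta\ge0$, the maximum principle gives $\phi^\eta-z=O(\eta)$. This proves (a) for $\phi^\eta$.

Integration by parts on the torus gives

$$\int\hat z_0\,\phi_0^\eta=\int\hat z_T\,\phi_T+\int_0^T\!\!\int\phi^\eta\,(\hat{\mathcal L}-c_\eta)\hat z .$$

Inserting (13) and (a), we obtain

$$\int\hat\phi_0\phi_0^\eta=1+\eta\ell\Big[\int\hat a_T\phi_T-\int\hat a_0\phi_0+\int_0^T\!\!\int_\Omega\phi\,\hat{\mathcal L}\hat a\Big]+O(\eta^2).$$

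On $\partial\Omega$, the function $\phi$ vanishes and has outward normal derivative $-a$. Since $\mathcal L\phi=0$, Green's formula in $\Omega$ shows that the bracket equals $\Gamma$. This proves (b) for $\phi^\eta$.

For $\phi^{\eta,\Omega}$, repeat the argument in $\Omega$ with $H$ replaced by

$$\tilde H(x)=\frac{H(x)}I\int_0^xH^{-2}.$$

This function solves the same differential equation as $H$, vanishes at $0$, and equals $x+\ell-1/I$ for large $x$. The new $z$ and $\hat z$ vanish on $\partial\Omega$, so the maximum principle and the integration by parts apply as before. This completes (a) and (b).

By (a), there is a constant $K$ such that $\phi^\eta\ge\phi/2$ wherever $d\ge K\eta$. Consider a starting point with $0<d<K\eta$. For the uncontrolled process, $(d(S_{\eta^2})-d(S_0))/\eta$ converges in law to a standard normal variable, uniformly over such points. Hence $d(S_{\eta^2})\ge K\eta$ with probability bounded away from zero. The cost accumulated by time $\eta^2$ is at most $\frac12\sup w$. By the Feynman–Kac formula, $\phi_0^\eta$ is at least a positive multiple of $\eta$ at the starting point, while $\phi_0=O(\eta)$ there. This proves (c). ∎
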